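\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\branch}{\mathcal{B}}
\newcommand{\init}{\square}
\newcommand{\after}[1]{{\downarrow}#1}
\newcommand{\Str}{\mathrm{Str}}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\lmess}{\underline{\pi}}
\newcommand{\umess}{\overline{\pi}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\DeclareMathOperator{\dom}{dom}

\title[A dichotomy for credal trees]{The price of improving on epistemic irrelevance: a dichotomy for credal trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study credal trees with finite-valued variables.
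Updating them is easy under epistemic irrelevance, where evidence that is graphically separated from the target can dilate the posterior, and NP-hard under strong independence, where it cannot.
To find out whether some compromise is tractable, we consider all \emph{semantics}: all rules that give each tree a joint credal set between these two extensions.
We prove a dichotomy for the \emph{modular} ones, which allow sequential updating, ignore unobserved leaves and impossible states, and are monotone in the prior.
Either such a semantics has the same single-target posteriors as epistemic irrelevance on every tree with rational polytopes as local models, or it is NP-hard to tell its upper posterior probabilities near $0$ from those near $1$.
In the second case its posterior credal sets also have no linear or semidefinite descriptions of polynomial size, with no complexity assumption.
Without modularity, we show that approximate updating is NP-hard for any semantics that lowers the worst-case exponential rate at which separated observations widen the posterior odds.
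These results use unboundedly many states.
Removing the widening altogether makes exact updating NP-hard even when one variable is ternary and all others are binary.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{credal net} \cite{cozman2000} attaches sets of conditional probabilities to the nodes of a directed graph.
Unlike the parameters of a Bayesian net, these local models do not by themselves single out a joint model.
One has to say what the missing arcs mean, and two answers dominate the literature.

Under \emph{strong independence}, the joint model is the convex hull of all Bayesian nets that fit the local models.
It has the familiar separation properties.
Updating is efficient in binary polytrees \cite{fagiuoli1998}, but Mau\'a, de Campos, Benavoli and Antonucci \cite{maua2014} proved it NP-hard in trees with a single ternary variable.

Under \emph{epistemic irrelevance} \cite{walley1991,debock2017}, one only asks that each local model should remain valid when non-descendants are observed.
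De Cooman, Hermans, Antonucci and Zaffalon \cite{cooman2010} discovered that trees can then be updated exactly by passing messages, in time linear in the number of nodes.
They also discovered the drawback.
An observation that is separated from the target by an observed node can still widen the posterior, an instance of dilation \cite{seidenfeld1993}, and their experiments gave intervals much wider than those of strong independence.
Their paper ends with a programme: strengthen the Markov condition so as to recover some separation, without necessarily recovering all of it.

There is a lot of room between the two models.
One can make irrelevance symmetric \cite{cozman2000b,campos2007}, impose selected separation statements, or limit the extent to which a local probability may react to the rest of the tree.
Can any such compromise be sharper than epistemic irrelevance and still be efficient?

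We show that the answer is no, unless $\mathrm{P}=\mathrm{NP}$, for every compromise that satisfies three consistency requirements shared by both standard models.
If it improves on the algorithm of \cite{cooman2010} for one query in one rationally specified tree, however slightly, then its posteriors are NP-hard to approximate on trees with unrestricted state spaces.
So in this class, tractability determines all the answers, and a notion introduced for behavioural reasons acquires a computational characterisation.

The closest earlier results concern the strong end of the range.
The hardness proof for trees in \cite{maua2014} uses the exact form of the strong extension.
Cozman \cite{cozman2000b} showed that a symmetric Markov condition, if it is required to survive arbitrary belief changes, forces strong independence.
Neither result covers a model that keeps most of the dilation.
Our difficulty is that such a model is unknown to us, and may be very close to epistemic irrelevance.

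In Section~\ref{sec:trees} we define the class of models and the three requirements.
Section~\ref{sec:patterns} is a digression on a standard consequence of parallel repetition, which we use in Section~\ref{sec:construction} to build trees that magnify any small improvement on epistemic irrelevance.
Section~\ref{sec:dichotomy} contains the dichotomy, Theorem~\ref{th:dichotomy}, including a lower bound for linear and semidefinite programs that does not depend on $\mathrm{P}\neq\mathrm{NP}$.

In Section~\ref{sec:separation} we drop the three requirements.
We show that a tractable model must still suffer, in the worst case and unless $\mathrm{P}=\mathrm{NP}$, the same exponential rate of widening as epistemic irrelevance, and that exact separation makes exact updating hard with only three states.
Section~\ref{sec:example} gives a numerical example.
All proofs are in the Appendix.

\section{Credal trees and their semantics}\label{sec:trees}

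\subsection{Basic notions and notation.}
Let $T$ be a finite directed tree with root $\init$.
A node $s$ has mother $m(s)$, and $\after{s}$ is the set consisting of $s$ and its descendants.
Each node carries a variable $X_s$ with finitely many states, and $X_S$ is the tuple of variables in $S\subseteq T$.
We treat $X_{m(\init)}$ as a constant.

A \emph{credal set} is a non-empty closed convex set of mass functions.
It is \emph{precise} if it is a singleton, and \emph{vacuous} on a set of states if it consists of all mass functions on that set.
A \emph{credal tree} $\tree$ has a local credal set $Q_s(z)$ for $X_s$, for each node $s$ and each state $z$ of its mother.
It is \emph{rational} if each local set is given as the convex hull of a finite list of rational mass functions.
Its \emph{size} is then the bit length of this description.

\subsection{Global uncertainty models.}
A \emph{selection} picks a $q_s(\cdot\vert z)\in Q_s(z)$ for all $s$ and $z$.
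We identify it with the joint mass function $\prod_sq_s(x_s\vert x_{m(s)})$.
The \emph{strong extension} $\Str(\tree)$ is the convex hull of the selections.
The \emph{irrelevant extension} $\Irr(\tree)$ \cite{cozman2000,debock2017} is the set of all joint mass functions $p$ such that
\begin{equation}\label{eq:markov}
p(X_s\vert x_{T\setminus\after{s}})\in Q_s(x_{m(s)})
\quad\text{for all $s\in T$, whenever $p(x_{T\setminus\after{s}})>0$.}
\end{equation}

\begin{definition}
A \emph{semantics} is any map $K$ that assigns to each credal tree a credal set with $\Str(\tree)\subseteq K(\tree)\subseteq\Irr(\tree)$.
\end{definition}

\noindent
The second inclusion is the Markov condition.
The first says that no Bayesian tree that fits the assessments is excluded.
It holds for the most conservative model under any structural assumptions that the strong extension satisfies.

Evidence $x_E$, or a single state, is \emph{possible} if some selection gives it positive probability.
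For possible evidence and a target node $t$, the \emph{posterior} $K_t(\tree\vert x_E)$ is the closure of
\[
\{p(X_t\vert x_E)\colon p\in K(\tree),\ p(x_E)>0\}.
\]
This is a credal set, and its lower envelope is the regular extension used in \cite{cooman2010}.

We say that updating under $K$ is \emph{NP-hard to approximate} if for every $\delta\in(0,1/2)$ the following problem is NP-hard: given a rational tree, possible evidence and a state of the root, distinguish an upper posterior probability of at least $1-\delta$ from one of at most $\delta$.

\subsection{Branches and messages.}
A \emph{branch} $\branch$ is a sub-tree $\after{c}$ together with its local models and some evidence $x_F$, $F\subseteq\after{c}$.
Let $g_s$ be the indicator of $x_s$ if $s\in F$, and $g_s\coloneqq1$ otherwise.
The \emph{lower messages} of \cite{cooman2010} are defined from the leaves upwards by
\begin{equation}\label{eq:messages}
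\lmess_s(z)\coloneqq\min_{q\in Q_s(z)}\sum_yq(y)g_s(y)\prod_{s'\colon m(s')=s}\lmess_{s'}(y).
\end{equation}
The \emph{upper messages} $\umess_s$ satisfy the same recursion with a maximum.
We call $\lmess_c$ and $\umess_c$ the messages of the branch.

\begin{lemma}\label{lem:messages}
Let $p\in\Irr(\tree)$, and let $\Gamma$ be an event determined by $X_{T\setminus\after{c}}$ on which $X_{m(c)}=z$.
Then
\[
\lmess_c(z)\,p(\Gamma)\leq p(\Gamma,x_F)\leq\umess_c(z)\,p(\Gamma).
\]
Some selection on $\after{c}$ gives $x_F$ conditional probability $\lmess_c(z)$ for all $z$ at once, and the same is true of $\umess_c$.
\end{lemma}

\noindent
In particular, impossible evidence has probability zero throughout $\Irr(\tree)$.

For a credal set $M$ on the states of $m(c)$, let $M\to\branch$ be the tree whose root has local model $M$ and whose only branch is $\branch$.
When its evidence is possible, we write
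\[
\Phi_\branch(M)\coloneqq K_\init(M\to\branch\,\vert\,x_F).
\]
Let $\nu\circ v$ denote the normalisation of the point-wise product $\nu v$, when this is non-zero.
Lemma~\ref{lem:messages} gives
\begin{equation}\label{eq:box}
\Phi_\branch(M)\subseteq\Psi_\branch(M)\coloneqq\text{the closure of }\{\nu\circ v\colon\nu\in M,\ \lmess_c\leq v\leq\umess_c\}.
\end{equation}
Equality holds if the branch is a single leaf, because selections then realise every such $v$.

\subsection{Modularity.}
So far nothing links the models that a semantics assigns to different trees.
We call $K$ \emph{modular} if it meets the following requirements.
\begin{enumerate}[{\upshape M}1.]
\item Let $c$ be a child of $s$, let $E\subseteq T\setminus\after{c}$ and $F\subseteq\after{c}$, and let $x_{E\cup F}$ be possible.
Let $\tree'$ be the tree on $\{s\}\cup\after{c}$ with root model $K_s(\tree\vert x_E)$ and the original local models on $\after{c}$.
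Then $K_t(\tree\vert x_{E\cup F})=K_t(\tree'\vert x_F)$ for $t\in\{s,c\}$ [sequential updating].
\item Posteriors are unaffected by renaming nodes or states, by deleting a leaf that is neither observed nor the target, and by deleting all impossible states [idle parts].
\item Enlarging the root model removes no points from a posterior [monotonicity in the prior].
\end{enumerate}
Requirement M1 says that a posterior can serve as the prior for the next piece of evidence.

These requirements leave room for many intermediate models.
For $\gamma\in[0,1]$, let $K^\gamma(\tree)$ be the convex hull of the \emph{generators}
\[
\prod_{s\in T}\big[(1-\gamma)\,q_s(x_s\vert x_{m(s)})+\gamma\,q'_s(x_s\vert x_{\mathrm{an}(s)})\big],
\]
where $\mathrm{an}(s)$ is the set of strict ancestors of $s$, and both mass functions lie in $Q_s(x_{m(s)})$.
Thus a fraction $\gamma$ of each local choice may react to all ancestors, and $K^0=\Str$.

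\begin{proposition}\label{prop:examples}
$\Irr$ and all the $K^\gamma$ are modular semantics.
\end{proposition}

\section{Covering by local patterns}\label{sec:patterns}

In this section, which involves no credal sets, we prepare the source of hardness.
A \emph{formula} $\varphi$ is a list of clauses, each on three distinct Boolean variables from $\{1,\dots,N\}$.
It is \emph{far from satisfiable} if no assignment satisfies more than $9/10$ of its clauses.
It is NP-hard to distinguish such formulas from satisfiable ones \cite{hastad2001}.

Fix integers $B\geq2$ and $k\geq3$.
A \emph{site} is a non-empty set $j$ of at most $k$ variables, and $n\leq N^k$ denotes the number of sites.
A \emph{label} for $j$ is an element $\xi$ of $\{0,1\}^j$.
A \emph{pattern} $C$ gives a label $C(j)$ to each site $j$ in some non-empty set $\dom C$, of cardinality $\lvert C\rvert$.
A \emph{labelling} gives a label to every site.
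Labels of overlapping sites need not agree.
For an assignment $\alpha\in\{0,1\}^N$, let $h_C(\alpha)$ be the number of $j\in\dom C$ for which $C(j)$ is the restriction of $\alpha$ to $j$.

A \emph{conflict} is a pattern on $B$ sites in which every two labels disagree on a common variable.
A \emph{violation} is a pattern on one site whose label assigns all three variables of some clause of $\varphi$ and falsifies it.
Let $\mathcal{D}(\varphi)$ be the set of all conflicts and violations.
We say that a set of patterns \emph{covers} if every labelling extends one of them.

\begin{lemma}\label{lem:cover}
For every $B$ there is a $k$ such that $\mathcal{D}(\varphi)$ covers whenever $\varphi$ is far from satisfiable.
\end{lemma}

\noindent
We claim no novelty for this lemma.
The argument is of the kind used by Feige \cite{feige1998}, and closely related statements appear in \cite{brandts2021,barto2022}.
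What matters to us is that a true assignment matches at most \emph{one} label of any conflict, whereas a labelling that extends the conflict matches all $B$ of them.

\section{Constructing the hard trees}\label{sec:construction}

We now turn a set $\mathcal{C}$ of patterns and an integer $r\geq1$ into a credal tree.

The root has the states $\{*\}\cup\mathcal{C}$ and a precise, strictly positive prior $\nu$.
For each site $j$ it has a child $Y_j$, with a state $0$ and with states $a_\xi$ and $b_\xi$ for each label $\xi$ of $j$.
We allow $a_\xi=b_\xi$; apart from this, the states are distinct.
Given the root state $C$, surely $Y_j=b_{C(j)}$ if $j\in\dom C$, and $Y_j=0$ otherwise.
Given $*$, the local model of $Y_j$ is concentrated on the states $a_\xi$.
It is vacuous on them in the \emph{vacuous variant} of the construction, and uniform in the \emph{uniform variant}.

Below each $Y_j$ hang $r$ copies of a rational branch, called a \emph{probe}.
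Up to renaming it depends only on the number of labels of $j$.
For some constants $u,o\in(0,1]$ and $l,u'\in[0,1]$, it must satisfy:
\begin{enumerate}[{\upshape P}1.]
\item Its upper message is $u$ in every state $a_\xi$, and its lower message is $o$ in the state $0$.
\item For each label $\xi$, some selection gives its evidence probability $u$ given $a_\xi$, $u'$ given $b_\xi$, $l$ given $b_\eta$ for all $\eta\neq\xi$, and $o$ given $0$.
\end{enumerate}
Further unobserved leaves may be attached to the root and the $Y_j$; they play no part in this section.

Let $G$ be the event that the evidence of all probes occurs, and $G_C$ the same event for the probes at the sites in $\dom C$.
Let $L_C$ be the event that $Y_j\in\{a_{C(j)},b_{C(j)}\}$ for all $j\in\dom C$.
For a rational $\beta>0$, we call $p$ \emph{$\beta$-bounded} if
\begin{equation}\label{eq:bounded}
p(L_C\cap G_C\vert*)\leq\beta^{r\lvert C\rvert}\,p(G_C\vert C)\quad\text{for all $C\in\mathcal{C}$.}
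\end{equation}
Under epistemic irrelevance a probe may react freely to the root, and so favour $*$ over $C$ by a factor $u/l$.
If $\beta<u/l$, condition~\eqref{eq:bounded} says that part of this freedom has been taken away.
With the convention $0^0=1$, put
\begin{gather*}
\theta\coloneqq\beta l/u,\qquad\kappa\coloneqq\beta u'/u,\qquad w_C\coloneqq\beta^{r\lvert C\rvert}(u/o)^{r(n-\lvert C\rvert)},\\
e_C(\alpha)\coloneqq\theta^{r(\lvert C\rvert-h_C(\alpha))}\kappa^{rh_C(\alpha)}.
\end{gather*}

\begin{proposition}\label{prop:core}
\begin{enumerate}[{\upshape(i)}]
\item If $\mathcal{D}\subseteq\mathcal{C}$ covers, then every $\beta$-bounded $p\in\Irr(\tree)$ satisfies $p(G\vert*)\leq\sum_{C\in\mathcal{D}}w_C\,p(G\vert C)$.
\item For every assignment $\alpha$ there is a selection $p_\alpha$ with $w_C\,p_\alpha(G\vert C)=u^{rn}e_C(\alpha)$ for all $C\in\mathcal{C}$.
It has $p_\alpha(G\vert*)=u^{rn}$ in the vacuous variant, and $p_\alpha(G\vert*)\geq2^{-kn}u^{rn}$ in the uniform one.
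\end{enumerate}
\end{proposition}

Suppose that $\theta<1$.
We can then fix a rational $\tau\in(\theta,1)$, next a $B\geq2$ with $\theta^{B-1}\kappa\leq\tau$, and finally the $k$ of Lemma~\ref{lem:cover}.
This choice of $B$ is what allows $\theta$ to be arbitrarily close to $1$.
It ensures that
\begin{equation}\label{eq:small}
e_C(\alpha)\leq\tau^r\quad\text{if $C$ is a conflict, or if $\lvert C\rvert=1$ and $h_C(\alpha)=0$.}
\end{equation}

\begin{corollary}\label{cor:gap}
Suppose $\theta<1$, and fix positive integers $H$ and $r_0$.
From a formula $\varphi$ we can construct in polynomial time a tree of either variant, with $r\geq r_0$, such that:
\begin{enumerate}[{\upshape(i)}]
\item if $\varphi$ is satisfiable, the odds of $*$ given $G$ are at least $H$ under some selection;
\item if $\varphi$ is far from satisfiable, they are at most $1/H$ under every $\beta$-bounded $p\in\Irr(\tree)$ with $p(G)>0$.
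\end{enumerate}
\end{corollary}

\section{The dichotomy}\label{sec:dichotomy}

The simplest way to improve on epistemic irrelevance is to give a better bound for one likelihood ratio.

\begin{definition}
A \emph{saving} for $K$ consists of a rational branch $\branch$ whose mother has two states $a$ and $b$, a strictly positive rational prior $\nu_0$ on these states, and a rational $\beta>0$, such that $\beta\lmess_c(b)<\umess_c(a)$ and
\[
p(x_F\vert a)\leq\beta\,p(x_F\vert b)\quad\text{for all $p\in K(\{\nu_0\}\to\branch)$.}
\]
\end{definition}

Our first step is to show that every improvement leads to a saving.
Consider the following procedure, which carries a non-negative vector $v$ along the path from the root to the target $t$.
Start with any $v\in Q_\init$, and at each node $s$ of the path:
\begin{enumerate}[{\upshape R}1.]
\item if $s$ is observed, set $v(z)$ to zero for all $z\neq x_s$;
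\item for each child $c$ of $s$ off the path, replace $v$ by any $v'$ with $\lmess_cv\leq v'\leq\umess_cv$;
\item if $s\neq t$, pass any $\sum_zv(z)q_z$ with $q_z\in Q_c(z)$ to the next node $c$ of the path.
\end{enumerate}
If we minimise $\sum_zv(z)[g(z)-\mu]$ over the final vectors $v$ by working backwards through these steps, we obtain exactly the messages of \cite[Section~6]{cooman2010}.
The normalised non-zero final vectors therefore form the posterior credal set computed by that algorithm.
For a rational tree, this set is the projection of a linear program with linearly many non-negative variables: start in the cone over $Q_\init$, use one weight per listed mass function in R3, and let the final vector sum to one.

\begin{proposition}\label{prop:nosaving}
If a modular semantics has no saving, then each of its posteriors on a rational tree is the set of normalised non-zero final vectors of {\upshape R1--R3}.
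The semantics $\Irr$ has no saving.
\end{proposition}

Our second step is to show that a saving persists when its branch is copied into a large tree, and that savings multiply.

\begin{proposition}\label{prop:saving}
Suppose a modular semantics $K$ has a saving with constant $\beta$.
Then there are probes with $u=\umess_c(a)$, $u'=\umess_c(b)$, $l=\lmess_c(b)$ and $o=1$, and hence $\theta<1$, with the following property.
For every tree $\tree$ of the vacuous variant, equipped with $n+\lvert\mathcal{C}\rvert$ suitable deterministic leaves, all members of $K(\tree)$ are $\beta$-bounded.
\end{proposition}

A convex set has a \emph{semidefinite lift of size $\sigma$} if it is a linear image of the intersection of an affine space with the cone of positive semidefinite $\sigma\times\sigma$ matrices.
Linear programs with $\sigma$ non-negative variables are a special case.
We can now state the main result.

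\begin{theorem}\label{th:dichotomy}
For every modular semantics $K$, exactly one of the following holds.
\begin{enumerate}[{\upshape(a)}]
\item $K_t(\tree\vert x_E)=\Irr_t(\tree\vert x_E)$ for all rational trees $\tree$, all targets $t$ and all possible evidence $x_E$.
These posteriors are the ones computed by the algorithm of \cite{cooman2010}, and they have lifts of linear size.
\item Updating under $K$ is NP-hard to approximate.
Moreover, the posteriors $K_\init(\tree\vert x_E)$ of rational trees do not have semidefinite lifts of size polynomial in the size of $\tree$.
\end{enumerate}
\end{theorem}

\noindent
Alternative~(a) concerns single-target posteriors, and does not say that the joint models coincide.
This is unavoidable: as noted in \cite{cooman2010}, different products of sibling models lead to the same algorithm.

\section{The cost of separation}\label{sec:separation}

Without modularity the dichotomy fails for a dull reason: we may use $\Str$ on trees with only binary variables and $\Irr$ elsewhere, and update efficiently in both cases.
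But no such patchwork cures dilation.

Fix rationals $0<l<u<1$, as close together as we like, and let $\lambda\coloneqq u/l$.
In a \emph{two-layer tree}, the root and its children have precise, strictly positive, rational local models.
All other nodes are binary leaves and grandchildren of the root, and their local probability of the value $1$ ranges over $[l,u]$ for every state of their mother.

Suppose we have observed a set $E$ of children of the root, so that the posterior odds between two root states $z$ and $z'$ are precise.
We then observe the value $1$ in a set $F$ of $m$ leaves whose mothers all lie in $E$.
Under a given $p$, this multiplies the odds by
\[
\frac{p(X_F=1\vert z,x_E)}{p(X_F=1\vert z',x_E)}.
\]
Let $\Delta_K(m)$ be the supremum of this factor over all two-layer trees $\tree$, all such queries and all $p\in K(\tree)$.
It measures how far $m$ separated observations can raise the upper odds.
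We have $\Delta_{\Str}(m)=1$.
We also have $\Delta_{\Irr}(m)=\lambda^m$, by Lemma~\ref{lem:messages} and because the leaves may use $u$ under $z$ and $l$ under $z'$.

\begin{theorem}\label{th:rate}
Let $K$ be any semantics.
If\/ $\limsup_{m\to\infty}\Delta_K(m)^{1/m}<\lambda$, then updating under $K$ is NP-hard to approximate, even on two-layer trees.
\end{theorem}

We can add the $m$ observations one at a time.
So if $K$ can be updated in polynomial time and $\mathrm{P}\neq\mathrm{NP}$, then for every $\beta<\lambda$ there is a query in which \emph{one} further separated observation multiplies the upper odds by more than $\beta$.
Epistemic irrelevance never does worse than $\lambda$.

The theorem uses $K$ only on two-layer trees, so it owes nothing to zero probabilities.
It applies in particular to the extension based on symmetric epistemic independence \cite{cozman2000b,campos2007}.
There a leaf is irrelevant to the rest of the tree given its mother, so that $\Delta_K(m)=1$.

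The trees used so far have many states.
For exact separation and exact updating, three are enough.
We say that $K$ \emph{respects separation} if $K_t(\tree\vert x_{E\cup F})=K_t(\tree\vert x_E)$ whenever $x_{E\cup F}$ is possible, $t\notin E\cup F$, and $F$ consists of leaves whose mothers lie in $E$.

\begin{theorem}\label{th:ternary}
If a semantics respects separation, then deciding whether an upper posterior probability is at least $1/3$ is NP-hard, even on rational trees with a ternary root and otherwise binary variables.
\end{theorem}

\noindent
For $K=\Str$, hardness on such trees is due to Mau\'a et al.\ \cite{maua2014}, whose tree shape and convexity trick we borrow.
The ternary variable cannot be dispensed with, because $\Str$ respects separation and is tractable for binary variables \cite{fagiuoli1998}.

\section{A small improvement with a large cost}\label{sec:example}

Consider a chain $X_1\to X_2\to X_3$ of binary variables, of the type studied in \cite[Section~7]{cooman2010}.
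Let all local probabilities for $X_1$ and $X_2$ be $1/2$, and let the probability of $X_3=1$ range over $[1/3,2/3]$ for both values of $X_2$.
After we observe $X_2$, each state of $X_1$ has probability $1/2$.

Now we also observe $X_3=1$.
Under a generator of $K^\gamma$, the likelihood ratio between the two states of $X_1$ can be as large as
\[
\max_{q\in[1/3,2/3]}\frac{(1-\gamma)q+2\gamma/3}{(1-\gamma)q+\gamma/3}=1+\gamma,
\]
and no larger.
The posterior interval is therefore $[\frac{1}{2+\gamma},\frac{1+\gamma}{2+\gamma}]$.
It grows from the precise value $1/2$ of strong independence to the interval $[1/3,2/3]$ of epistemic irrelevance.

For $\gamma=0.99$ the interval is about $[0.3344,0.6656]$.
This barely visible gain is a saving with $u=u'=1/3$, $l=1/6$ and $\beta=1.99$.
Then $\theta=0.995$ and $\kappa=1.99$, and we can take $\tau=0.997$ and $B=139$.
Updating under $K^{0.99}$ is thus NP-hard to approximate, as it is under every $K^\gamma$ with $\gamma<1$.

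We could also avoid dilation in this example by discarding separated evidence before running the algorithm of \cite{cooman2010}.
That procedure is fast, and its intervals contain those of strong independence.
But by Theorem~\ref{th:ternary}, unless $\mathrm{P}=\mathrm{NP}$, its answers are not the posteriors of any semantics.

\section{Conclusions}

Among the modular semantics for credal trees, and on rational inputs, the posteriors of epistemic irrelevance are the only ones with compact convex descriptions.
Unless $\mathrm{P}=\mathrm{NP}$, they are also the only ones that can be approximated efficiently, and their worst-case rate of widening is shared by every tractable semantics, modular or not.
For trees with unrestricted state spaces, the programme proposed at the end of \cite{cooman2010} therefore cannot be carried out at polynomial cost within these classes.

For polytrees there is nothing left to choose.
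The hard polytree queries of \cite{maua2014} have the same answer under both extensions, and hence under everything in between.

Two questions remain.
Theorems~\ref{th:dichotomy} and~\ref{th:rate} need large state spaces, and we do not know which partial improvements admit efficient exact updating when the number of states is bounded.
Our constructions also rely on branching, so chains and hidden Markov models call for a separate analysis.

\appendix
\section{Proofs of the results}

\begin{proof}[Proof of Lemma~\ref{lem:messages}]
We use induction from the leaves, and may assume $p(\Gamma)>0$.
Fix a state $y$ of $c$.
Starting from the event $\Gamma\cap\{X_c=y\}$, impose the evidence in the sub-trees of the children $s$ of $c$, one child at a time.
At each stage, the event imposed so far is determined outside $\after{s}$ and fixes $X_c=y$.
Its probability is therefore multiplied by a factor between $\lmess_s(y)$ and $\umess_s(y)$.
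Now multiply by $g_c(y)$ and sum over $y$.
The bounds follow because $p(X_c\vert\Gamma)\in Q_c(z)$, by~\eqref{eq:markov} and convexity.
For the last statement, select an optimiser in each instance of~\eqref{eq:messages}, or of its upper counterpart.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Generators satisfy~\eqref{eq:markov} and include the selections, so each $K^\gamma$ is a semantics.
Let $K$ be $\Irr$ or $K^\gamma$.
Requirement M3 is immediate.

For M1, let $\mathcal{L}$ be the convex set of laws of $X_{\{s\}\cup\after{c}}$ given $x_E$, under those $p\in K(\tree)$ with $p(x_E)>0$.
Conditioning on $x_F$ is continuous wherever it is defined, so it suffices to show that $\mathcal{L}$ is a dense subset of $K(\tree')$.

For $\Irr$, the inclusion $\mathcal{L}\subseteq K(\tree')$ follows from~\eqref{eq:markov} and the convexity of the local sets.
For a generator $p$ of $K^\gamma$, the law of $X_{\after{c}}$ given $x_E$ and $X_s=z$ is a mixture over the configurations of $\mathrm{an}(s)$.
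Draw such a configuration independently for each $z$.
Each outcome yields a generator for $\tree'$ with prior $p(X_s\vert x_E)$, and the required law is their mixture.
The inclusion extends to mixtures of generators by convexity.

For density, take $p'\in K(\tree')$, a generator in the case of $K^\gamma$.
In the case of $\Irr$, use any selection to define $p'(\cdot\vert x_s)$ where $p'(x_s)=0$.
For $p\in K(\tree)$, consider the graft
\[
p''(x)\coloneqq p(x_{T\setminus\after{c}})\,p'(x_{\after{c}}\vert x_s).
\]
We claim that $p''\in K(\tree)$.
For $K^\gamma$, grafting is linear in $p$ and takes generators to generators.
For $\Irr$, condition~\eqref{eq:markov} at a node $i$ is inherited from $p'$ if $i\in\after{c}$, and from $p$ if $s\in\after{i}$.
At any other node, $p''(X_i\vert x_{T\setminus\after{i}})=p(X_i\vert x_{T\setminus(\after{i}\cup\after{c})})$, which lies in the local set by convexity.
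Since we can choose $p(X_s\vert x_E)$ arbitrarily close to $p'(X_s)$, density follows.

Finally we check M2.
Marginalising out a leaf maps $K(\tree)$ into the model for the smaller tree, and grafting shows that this map is onto.
Impossible states have probability zero under every member of $K(\tree)$, so the local sets indexed by them are never used.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Consider the following game.
One player receives a random clause, and the other a random variable of that clause.
Each assigns values to the variables received.
They win if the first answer satisfies the clause and agrees with the second.
If $\varphi$ is far from satisfiable, they win with probability at most $29/30$.
By Raz's theorem \cite{raz1998}, the probability of winning $R$ independent games played in parallel is then at most $c_0^R$, for an absolute constant $c_0<1$.
Choose $R$ with $c_0^R<1/B$, and let $k\coloneqq3R$.

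Suppose some labelling extends no member of $\mathcal{D}(\varphi)$.
The first player answers with the label of the site formed by all variables of her $R$ clauses.
As there is no violation, this satisfies all of them.
Let $j_0$ be the set of variables received by the second player.
As there is no conflict, the labels of the sites containing $j_0$ have at most $B-1$ different restrictions to $j_0$.
He answers with one of these, chosen uniformly at random.
They win with probability at least $1/(B-1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
(i) Given $*$, the $Y_j$ almost surely display a labelling, so some $L_C$ with $C\in\mathcal{D}$ occurs.
We apply Lemma~\ref{lem:messages} and P1 to each of the $r(n-\lvert C\rvert)$ probes outside $\dom C$, and get
\[
p(G\vert*)\leq\sum_{C\in\mathcal{D}}p(L_C\cap G\vert*)\leq\sum_{C\in\mathcal{D}}u^{r(n-\lvert C\rvert)}p(L_C\cap G_C\vert*).
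\]
Given $C$, the mothers of these probes are in the state $0$.
So in the same way $p(G\vert C)\geq o^{r(n-\lvert C\rvert)}p(G_C\vert C)$.
Combine these two inequalities with~\eqref{eq:bounded}.

(ii) At each site $j$, let $\xi$ be the restriction of $\alpha$ to $j$, and use the selection of P2 for $\xi$ in all probes.
In the vacuous variant, also let $Y_j=a_\xi$ surely given $*$.
In the uniform variant, all the $Y_j$ take these values with probability at least $2^{-kn}$.
This gives the claims about $p_\alpha(G\vert*)$.
With $h\coloneqq h_C(\alpha)$,
\[
p_\alpha(G\vert C)=o^{r(n-\lvert C\rvert)}\,l^{r(\lvert C\rvert-h)}(u')^{rh},
\]
and multiplying by $w_C$ gives $u^{rn}e_C(\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Take $\mathcal{C}\coloneqq\mathcal{D}(\varphi)$, the least $r\geq r_0$ with $\lvert\mathcal{C}\rvert2^{kn}\tau^r\leq H^{-2}$, and the prior with $\nu(C)=Hw_C\,\nu(*)$.
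As $B$ and $k$ are constants, $n$, $\lvert\mathcal{C}\rvert$, $r$ and the bit lengths of the $w_C$ are polynomial in $N$.
The odds of $*$ given $G$ are
\[
\frac{p(G\vert*)}{H\sum_{C\in\mathcal{C}}w_C\,p(G\vert C)}.
\]
If $\alpha$ satisfies $\varphi$, then $h_C(\alpha)=0$ for every violation $C$.
By~\eqref{eq:small} and Proposition~\ref{prop:core}(ii), the odds under $p_\alpha$ are then at least $2^{-kn}/(H\lvert\mathcal{C}\rvert\tau^r)\geq H$.
Statement~(ii) follows from Lemma~\ref{lem:cover} and Proposition~\ref{prop:core}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nosaving}]
Let $K$ be modular and without a saving.
We first prove equality in~\eqref{eq:box} for a rational branch $\branch$ and a precise rational prior $\nu$.

Let $U$ be the support of $\nu$; only the coordinates in $U$ matter.
For $A\subseteq U$, let $v_A$ be the corner of the box $[\lmess_c,\umess_c]$ that equals $\umess_c$ on $A$ and $\lmess_c$ on $U\setminus A$.
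If $\emptyset\neq A\neq U$, we build a tree $\tree_A$ as follows.
Its root has states $a$ and $b$, with probabilities $\nu(A)$ and $\nu(U\setminus A)$.
The root has one child $s$, with precise local models $\nu(\cdot\vert A)$ and $\nu(\cdot\vert U\setminus A)$, and $\branch$ hangs below $s$.
The marginal of $X_s$ is $\nu$, so M1 with $E=\emptyset$ gives
\begin{equation}\label{eq:lifted}
K_s(\tree_A\vert x_F)=\Phi_\branch(\{\nu\}).
\end{equation}
The part of $\tree_A$ below the root is itself a rational branch.
Its upper message in $a$ and its lower message in $b$ are
\[
u_A=\sum_z\nu(z\vert A)\,\umess_c(z)\quad\text{and}\quad l_A=\sum_z\nu(z\vert U\setminus A)\,\lmess_c(z).
\]

Suppose first that $\lmess_c$ vanishes on $U$.
By convexity, it suffices to show that $\Phi_\branch(\{\nu\})$ contains the point mass in each $z\in U$ with $\umess_c(z)>0$.
This is trivial if $U=\{z\}$.
Otherwise take $A=\{z\}$, so $u_A>0=l_A$.
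As there is no saving, for every rational $\beta>0$ some $p\in K(\tree_A)$ has $p(x_F\vert a)>\beta p(x_F\vert b)$.
The corresponding posteriors of $X_s$ tend to the point mass in $z$ as $\beta\to\infty$, and~\eqref{eq:lifted} applies.

Suppose next that $\lmess_c$ is positive somewhere on $U$.
Any $v$ in the box can be scaled down within the box until $v(z)=\lmess_c(z)>0$ for some $z\in U$, and this does not change $\nu\circ v$.
The scaled vector is a convex combination of corners $v_A$ with $z\notin A$.
So it suffices to show that $\nu\circ v_A\in\Phi_\branch(\{\nu\})$ for such corners.

If $A=\emptyset$ or $u_A=0$, then $v_A=\lmess_c$ on $U$, and a selection realises it.
Otherwise $u_A>0$ and $l_A>0$.
The ratio $p(x_F\vert a)/p(x_F\vert b)$ is then continuous on the compact set $K(\tree_A)$.
Its maximum is at least $u_A/l_A$, because there is no saving.
By Lemma~\ref{lem:messages}, a maximiser must have $p(x_F\vert X_s=z)=v_A(z)$ for \emph{every} $z\in U$.
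Its posterior for $X_s$ is $\nu\circ v_A$, and~\eqref{eq:lifted} applies again.

Now let $M$ be a rational polytope.
The set $\Psi_\branch(M)$ is the convex hull of the points $\nu\circ v$ with $\nu$ a vertex of $M$, $v$ a corner of the box and $\nu v\neq0$.
By the above and M3, all these points lie in $\Phi_\branch(M)$.
So $\Phi_\branch(M)=\Psi_\branch(M)$, and this is again a rational polytope.

Consider finally any query on a rational tree.
We walk from the root to $t$, and arrive in each node $s$ with the posterior of $X_s$ given the evidence outside $\after{s}$.
In the root, this is $Q_\init$.
If $s$ is observed, adding this observation turns the posterior into a point mass, as in R1.
By M1, adding the evidence in a branch off the path replaces the current posterior $M$ by $\Phi_\branch(M)=\Psi_\branch(M)$, as in R2.
By M1 with $F=\emptyset$, the posterior of the next node $c$ is its marginal in the tree with root model $M$.
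For every semantics this marginal is the rational polytope $\{\sum_z\nu(z)q_z\colon\nu\in M,\ q_z\in Q_c(z)\}$, as in R3.
This proves the first statement.

For the second, use the upper selection of Lemma~\ref{lem:messages} given $a$, and the lower one given $b$.
The resulting $p$ satisfies~\eqref{eq:markov}, and has $p(x_F\vert a)=\umess_c(a)$ and $p(x_F\vert b)=\lmess_c(b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:saving}]
Let $(\branch,\nu_0,\beta)$ be the saving, and note that $u=\umess_c(a)>0$.
For $\omega>0$, let $M_\omega$ be the set of mass functions on $\{a,b\}$ with $p(a)\leq\omega p(b)$.
We first show that the saving does not depend on the prior:
\begin{equation}\label{eq:anyprior}
M\subseteq M_\omega\quad\Rightarrow\quad\Phi_\branch(M)\subseteq M_{\beta\omega},
\end{equation}
whenever $\Phi_\branch(M)$ is defined.

Let $\mathcal{W}$ be a branch consisting of one observed binary leaf.
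For some small $\delta>0$, let the probability of its observed value be $\delta$ given $b$, and range over $[0,\delta\omega\nu_0(b)/\nu_0(a)]$ given $a$.
Then $\Phi_{\mathcal{W}}=\Psi_{\mathcal{W}}$, and so $\Phi_{\mathcal{W}}(\{\nu_0\})=M_\omega$.
Attach both $\branch$ and $\mathcal{W}$ to a root with prior $\nu_0$.
By M1 we can add their evidence in either order, so
\[
\Phi_\branch(M_\omega)=\Phi_\branch(\Phi_{\mathcal{W}}(\{\nu_0\}))=\Phi_{\mathcal{W}}(\Phi_\branch(\{\nu_0\})).
\]
The odds of $a$ in $\Phi_\branch(\{\nu_0\})$ are at most $\beta\nu_0(a)/\nu_0(b)$, so the right-hand side is contained in $M_{\beta\omega}$.
Now M3 gives~\eqref{eq:anyprior}.

The probe for a site $j$ is a labelled copy of $\branch$.
Write $a_\xi=(\xi,a)$ and $b_\xi=(\xi,b)$.
Each node $s$ of $\branch$ is given the state $0$ and the states $(\xi,y)$, where $\xi$ is a label of $j$ and $y$ is an original state of $s$.
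If its mother is in state $0$, then surely so is $s$.
If its mother is in state $(\xi,z)$, then $s$ keeps the label $\xi$, and its second component has local model $Q_s(z)$.
To each $s\in F$ we attach a deterministic binary leaf that equals $1$ exactly when $s$ is in state $0$ or has second component $x_s$.
The evidence of the probe is that all these new leaves equal $1$.

The messages of the probe are $1$ in the state $0$, and in $(\xi,z)$ they are those of $\branch$ in $z$.
This gives P1.
For P2, use the upper selection of Lemma~\ref{lem:messages} on the states with label $\xi$, and the lower selection on the states with any other label.

The additional leaves are as follows.
Each $Y_j$ gets a leaf that displays its label, or $0$.
For each $C\in\mathcal{C}$, the root gets a leaf that indicates whether its state lies in $\{*,C\}$.

Fix $C\in\mathcal{C}$.
Using these leaves, we observe that the root lies in $\{*,C\}$, and that $Y_j$ has label $C(j)$ for all $j\in\dom C$.
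Given this evidence $x_E$, each such $Y_j$ almost surely equals $a_{C(j)}$ if the root is $*$, and $b_{C(j)}$ if the root is $C$.
Moreover,
\begin{equation}\label{eq:invariant}
p(*,x_E)\leq\omega\,p(C,x_E)\quad\text{for all $p\in K(\tree)$}
\end{equation}
holds with $\omega=\nu(*)/\nu(C)$, because $p(C,x_E)=\nu(C)$.

We now go through the $r\lvert C\rvert$ probes at the sites $j\in\dom C$.
In each, we add to $x_E$ the observations $X_s=(C(j),x_s)$, $s\in F$.
The evidence remains possible because $u>0$.
Suppose~\eqref{eq:invariant} holds before such a step.
The posterior of $Y_j$ is then a copy of some $M\subseteq M_\omega$ on the two states $a_{C(j)}$ and $b_{C(j)}$.
By M1, the next posterior is found in the tree made of this prior and the probe.
Once we delete the new leaves of the probe, which are unobserved here, that tree differs from $M\to\branch$ only in names and impossible states.
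By M2 and~\eqref{eq:anyprior}, inequality~\eqref{eq:invariant} therefore holds after the step with $\beta\omega$ in place of $\omega$.

Given the labels, the added observations are almost surely equivalent to $G_C$.
So the last instance of~\eqref{eq:invariant} reads $\nu(*)\,p(L_C\cap G_C\vert*)\leq\beta^{r\lvert C\rvert}\nu(*)\,p(G_C\vert C)$, which is~\eqref{eq:bounded}.
\end{proof}

For the bound on lifts we need two published results.
The \emph{degree} of a function on a Boolean cube is that of its multilinear polynomial.
The \emph{psd rank} of a non-negative matrix is the least $\sigma$ for which its entries can be written as $\operatorname{tr}(V_iV'_j)$, with positive semidefinite $\sigma\times\sigma$ matrices $V_i$ and $V'_j$.

\begin{theorem}[\cite{grigoriev2001,schoenebeck2008}]\label{th:sos}
For every $d$ there is a formula that is far from satisfiable, and a linear functional $\pE$ on the real functions of its variables, such that $\pE1=1$, $\pE g^2\geq0$ for all $g$ of degree at most $d$, and $\pE$ vanishes on the indicator that any given clause is falsified.
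\end{theorem}

\begin{theorem}[{\cite[Theorem~1.8]{lee2015}}]\label{th:lrs}
Let $f\colon\{0,1\}^{N_0}\to[0,\infty)$ not be a sum of squares of functions of degree at most $d$.
Then there is a $c_f>0$ such that for all $N\geq2N_0$ the matrix with entries $f(\alpha_S)$, indexed by the $N_0$-element sets $S\subseteq\{1,\dots,N\}$ and by $\alpha\in\{0,1\}^N$, has psd rank at least $c_f(N/\log N)^{(d-1)/2}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}]
The alternatives exclude each other because of what they say about lifts.
If $K$ has no saving, then Propositions~\ref{prop:examples} and~\ref{prop:nosaving} give~(a).
So assume that $K$ has a saving, take the probes of Proposition~\ref{prop:saving}, and fix $\tau$, $B$ and $k$ as in Section~\ref{sec:construction}.

The set $K(\tree)$ contains all selections, and all its members are $\beta$-bounded.
By Corollary~\ref{cor:gap}, the upper posterior probability of $*$ given $G$ is at least $H/(H+1)$ if $\varphi$ is satisfiable, and at most $1/(H+1)$ if it is far from satisfiable.
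As $H$ is arbitrary, updating is NP-hard to approximate.

We turn to lifts.
Let $d\geq kB$, and take $\varphi$ and $\pE$ from Theorem~\ref{th:sos}, on $N_0$ variables.
Choose $r$ with $\lvert\mathcal{D}(\varphi)\rvert\tau^r\leq1/2$, and define on $\{0,1\}^{N_0}$
\[
f\coloneqq-1+\sum_{C\in\mathcal{D}(\varphi)}e_C.
\]
A non-negative function of at most $kB$ variables is the square of a function of degree at most $d$, so $\pE$ is non-negative on it.
By~\eqref{eq:small}, this applies to $\tau^r-e_C$ if $C$ is a conflict.
If $C$ is a violation, it applies to $\tau^r+\kappa^r\chi-e_C$, where $\chi$ indicates that the clause concerned is falsified.
In both cases $\pE e_C\leq\tau^r$.
Hence $\pE f\leq-1/2$, and $f$ is not a sum of squares of functions of degree at most $d$.

For $N\geq2N_0$, let $\tree_N$ be the tree of Proposition~\ref{prop:saving} with this $r$, with a uniform prior, and with $\mathcal{C}$ the set of all conflicts and all one-site patterns on $N$ variables.
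Its size is $O(N^{c_1})$, where the implied constant depends on $r$ but the exponent $c_1$ does not depend on $d$, $\varphi$ or $r$.
Let $P_N$ be the posterior of its root given $G$.

For each $N_0$-element set $S$, let $\mathcal{D}_S\subseteq\mathcal{C}$ be the order-preserving copy of $\mathcal{D}(\varphi)$ on the variables in $S$.
It covers, by Lemma~\ref{lem:cover} applied to the sites inside $S$.
By Proposition~\ref{prop:core}(i), the linear function
\[
\Lambda_S(v)\coloneqq-v(*)+\sum_{C\in\mathcal{D}_S}w_Cv(C)
\]
is non-negative on $P_N$.
The posterior $v_\alpha$ of the selection $p_\alpha$ lies in $P_N$.
By Proposition~\ref{prop:core}(ii), $\Lambda_S(v_\alpha)=\zeta_\alpha f(\alpha_S)$, where $\zeta_\alpha>0$ does not depend on $S$.
In particular, $f\geq0$.

Suppose that $P_N$ has a lift of size $\sigma$.
We use the standard factorisation argument \cite{gouveia2013}.
After passing to the smallest face of the semidefinite cone that contains the feasible set, we may assume strict feasibility.
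By strong duality, there are then a positive semidefinite $V_S$ and a $c_S\geq0$ such that $\Lambda_S$ takes the value $\operatorname{tr}(V_SV)+c_S$ in the image of any feasible matrix $V$.
Choosing a preimage for each $v_\alpha$ and dividing by $\zeta_\alpha$, we see that the matrix $f(\alpha_S)$ has psd rank at most $\sigma+1$.
So $\sigma+1\geq c_f(N/\log N)^{(d-1)/2}$ by Theorem~\ref{th:lrs}.
Since $d$ is arbitrary and $c_1$ is fixed, no polynomial in the size of the tree bounds $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Choose a rational $\beta\in(0,\lambda)$ and an $r_0$ such that $6\Delta_K(m)\leq\beta^m$ for all $m\geq r_0$.
Let $a_\xi=b_\xi$.
As a probe we take a single binary leaf, observed to be $1$, with the interval $[l,u]$ for every state of its mother.
Then P1 and P2 hold with $u'=u$ and $o=l$, and $\theta=\beta/\lambda<1$.
Let $\tree$ be the uniform variant given by Corollary~\ref{cor:gap}.

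To obtain a two-layer tree $\tree_\varepsilon$, we mix every local mass function of every $Y_j$ with the uniform one on all its states, giving the latter the weight $\varepsilon\coloneqq2^{-kn}l^{rn}/(2n)$.
This takes polynomial time.

Let $p\in K(\tree_\varepsilon)$, and write $Y$ for the tuple of all $Y_j$.
By~\eqref{eq:markov}, the law of $(X_\init,Y)$ is the product of their precise local models, and it is strictly positive.
Define $p^\circ$ by replacing this law with the corresponding one for $\tree$, while keeping the conditional law of the leaves.
Then $p^\circ\in\Irr(\tree)$.
Indeed, condition~\eqref{eq:markov} is clearly preserved at the root and the leaves.
At $Y_j$, the condition for $p$ says that the conditional law of the leaves not below $Y_j$, given $(X_\init,Y)$, does not depend on $Y_j$.
This yields the condition for $p^\circ$.

Given any root state, $p$ and $p^\circ$ differ by at most $n\varepsilon$ on every event.
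Under $p^\circ$, each of the following has conditional probability at least $2^{-kn}l^{rn}=2n\varepsilon$: the event $G$ given any root state, the event $L_C\cap G_C$ given $*$ or $C$, and the event $L_C$ given $C$.
For these, the ratio of $p$ to $p^\circ$ thus lies in $[1/2,3/2]$.

Since $a_\xi=b_\xi$, the event $L_C$ is an observation of the mothers of the $m=r\lvert C\rvert$ leaves involved in $G_C$.
Hence
\begin{align*}
p^\circ(L_C\cap G_C\vert*)&\leq2\,p(G_C\vert*,L_C)\leq2\Delta_K(m)\,p(G_C\vert C,L_C)\\
&\leq6\Delta_K(m)\,p^\circ(G_C\vert C),
\end{align*}
so $p^\circ$ is $\beta$-bounded.

The odds of $*$ given $G$ under $p$ and under $p^\circ$ differ by a factor of at most $3$.
Also, every selection of $\tree$ equals $p^\circ$ for some selection $p$ of $\tree_\varepsilon$.
By Corollary~\ref{cor:gap}, the upper posterior odds of $*$ in $K(\tree_\varepsilon)$ are therefore at least $H/3$ if $\varphi$ is satisfiable, and at most $3/H$ if it is far from satisfiable.
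\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ternary}]
It is NP-complete to decide, for positive integers $W_1,\dots,W_n$ and $W$, whether $W_S\coloneqq\prod_{i\in S}W_i$ equals $W$ for some $S\subseteq\{1,\dots,n\}$ \cite[Subset Product]{garey1979}.
Put
\[
(c_{i1},c_{i2},c_{i3})\coloneqq(2W_i^2,\,2,\,2W_i)\quad\text{and}\quad q_{iz}\coloneqq2/(c_{iz}+1)\in(0,1).
\]
The root has the states $z=1,2,3$ and binary children $Y_1,\dots,Y_n$, where $Y_i=0$ has precise probability $q_{iz}$ given $z$.
Each $Y_i$ has a binary child $Z_i$, whose local model is uniform given $Y_i=0$ and vacuous given $Y_i=1$.
We choose the precise prior $\nu$ so that the vector with components $\nu(z)\prod_iq_{iz}$ is proportional to $(1/W,W,1)$.
The evidence $G$ is that all $Z_i$ equal $1$.

Let $p_S$ be the selection under which, given $Y_i=1$, surely $Z_i=1$ if $i\in S$ and surely $Z_i=0$ otherwise.
Then $p_S(Z_i=1\vert z)$ equals $c_{iz}q_{iz}/2$ for $i\in S$, and $q_{iz}/2$ otherwise.
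Therefore
\[
p_S(X_\init=3\vert G)=\frac{1}{1+W_S/W+W/W_S}\leq\frac13,
\]
with equality exactly when $W_S=W$.
It remains to show that the posterior under any $p\in K(\tree)$ is a mixture of the posteriors under the $p_S$.

All members of $K(\tree)$ give $(X_\init,Y)$ the same strictly positive law.
Fix $J\subseteq\{1,\dots,n\}$.
Take as target the root or some $Y_i$ with $i\notin J$, and observe all other variables among $X_\init$ and $Y$.
The posterior is precise.
Since $K$ respects separation, it does not change when we also observe $Z_J=1$.
So $p(Z_J=1\vert z,y)$ does not depend on the state of the target; this includes the case where it vanishes for all of them.
Changing one variable at a time, we see that $p(Z_J=1\vert z,y)$ depends only on $y_J$.

Let $\mu(S)$ be the probability under $p$ that $\{i\colon Z_i=1\}=S$, given that the root and all $Y_i$ equal $1$.
For any $(z,y)$, let $J\coloneqq\{i\colon y_i=1\}$.
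By Lemma~\ref{lem:messages}, each leaf outside $J$ contributes a factor $1/2$, so
\[
p(G\vert z,y)=2^{\lvert J\rvert-n}\,p(Z_J=1\vert z,y)=2^{\lvert J\rvert-n}\sum_{S\supseteq J}\mu(S)=\sum_S\mu(S)\,p_S(G\vert z,y).
\]
Hence $p(z,G)=\sum_S\mu(S)\,p_S(z,G)$ for all $z$, which gives the required mixture.
\end{proof}

\end{document}
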